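# A Lifted Gauss–Newton Method Finds Every Well-Conditioned Solution of Quadratic Measurements Regression in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing guarantees for efficient recovery from quadratic measurements need the measurements to be random, generic or close to an isometry. We show that a local condition at the true signal is enough for a quasi-polynomial algorithm. Let $p$ be the dimension of the signal, and let $\kappa$ be the squared norm of the measurement operator, ignoring $O(\log p)$ leading singular values, divided by the smallest eigenvalue of the normalized Gauss–Newton matrix at the signal. We develop a two-phase method that finds the signal in time $\exp(O(\kappa\log^2p))$, whatever the landscape of the least squares loss. The same quantity bounds the number of $\kappa$-conditioned solutions of any real quadratic system. For $\kappa=O(\log p)$, both bounds are sharp up to the constant in the exponent, the first under the exponential time hypothesis. With one more logarithmic factor, the method tolerates noise of inverse polylogarithmic size, and for stable measurements it then computes the global least squares estimator.

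**MR(2000) Subject Classification** 90C26, 65H10, 68Q25

## 1 Introduction

Phase retrieval, its fusion frame version and pure state tomography all ask for a vector, given the values of several quadratic forms at it [18]. Their real versions are instances of quadratic measurements regression,
$$b_i=\langle x^*,A_ix^*\rangle+\varepsilon_i,\qquad i=1,\dots,n,\tag{QMR}$$
in which the symmetric matrices $A_i\in\mathbb R^{p\times p}$ and the numbers $b_i$ are given, $x^*\neq0$ is unknown, and $\varepsilon$ is noise. The natural estimator minimizes
$$f(x):=\frac1{4n}\sum_{i=1}^n\big(\langle x,A_ix\rangle-b_i\big)^2.\tag{1.1}$$

Fan, Sun, Yan and Zhou [6] studied (1.1) with the aim of removing Gaussian assumptions. They imposed the stability condition
$$\lambda\|u\|^2\|v\|^2\le\frac1n\sum_{i=1}^n\langle u,A_iv\rangle^2\le\eta\|u\|^2\|v\|^2\qquad\text{for all }u,v\in\mathbb R^p.\tag{1.2}$$
Their statistical bounds hold for every ratio $\eta/\lambda$, and Gauss–Newton iterations converge quickly near the signal for every ratio. However, their first phase is only guaranteed to reach that neighbourhood if $\eta<3\lambda$.

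This leads to a basic question. If the Gauss–Newton method is well conditioned at a solution, how hard is it to find the basin of that solution? Exhaustive search takes time exponential in $p$, and a local condition appears to give no information about where to look. We show that the answer is quasi-polynomial time.

### 1.1 Related work

**(a) Recovery under near-isometry.** For Gaussian measurements, gradient and Gauss–Newton iterations succeed from a spectral initial point [8, 19]. Deterministic guarantees need a small restricted isometry constant. In rank one, $\delta_2<1/2$ is the sharp condition for the absence of spurious local minima [21]. For nuclear norm methods the sharp condition, uniformly in the rank $r$, is $\delta_{2r}<1/\sqrt2$ [4, 20]. These conditions concern all pairs of signals, and the guarantees stop at a fixed condition number.

**(b) General quadratic systems.** Homotopy methods find one complex root of a random square system in polynomial average time [13], but not a prescribed root. A rank-one matrix planted in a generic subspace of suitable dimension can be found in polynomial time [11]. For arbitrary subspaces, Barak, Kothari and Steurer [2] find an approximately rank-one element in time $\exp(\widetilde O(\sqrt p))$. Recent simplifications and extensions [1, 10] have the same dependence on $p$, while the known conditional lower bound is quasi-polynomial [7]. To our knowledge, no quasi-polynomial algorithm was known under a local condition.

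**(c) Techniques.** We lift the equations to a higher degree, as in Macaulay matrix methods [14] and in [11]. Our rounding adapts the random contraction of Ma, Shi and Steurer [15] and the spectral clipping of Schramm and Steurer [16]. These need a tensor with two bounded flattenings, and our main step is to show that local conditioning produces one at degree $O(\kappa\log p)$. Its use of logarithmically many substitutions resembles the long chain derivations of [12]. The noisy analysis uses exponential weights in the manner of Combes and Thomas [5].

### 1.2 Contributions

Let $\kappa$ be the condition number and $k$ the number of ignored singular values, as in Assumption 2.1. There are four contributions.

I. We give a randomized method that finds every $\kappa$-conditioned solution of noiseless (QMR) in time $\exp(O(\kappa(k+\log p)\log p))\operatorname{poly}(n)$, see Theorem 5.1. No uniqueness, randomness or global lower bound is assumed. Under (1.2), the ratio $\eta/\lambda$ may be arbitrary.

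II. We bound the number of such solutions by the same exponential, see Corollary 5.1. For bounded $\kappa$ and $k$, this replaces the Bézout bound $2^p$ by $p^{O(\log p)}$.

III. We extend the method to noisy data. Under (1.2) it computes the global minimizer of (1.1), see Theorem 5.2.

IV. We construct systems showing that I and II are sharp when $\kappa$ and $k$ are $O(\log p)$, and that exponential dependence on $\kappa$ is unavoidable, see Theorem 6.1.

### 1.3 Paper outline

Section 2 states the assumption and the local properties of $f$. Section 3 proves the key estimates for the lifted system. Section 4 presents and analyses the method, and Section 5 derives the recovery theorems. Section 6 contains the lower bounds, and Section 7 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $^\dagger$ for the pseudoinverse, and $P_V$ for the orthogonal projection onto $V$. The letter $C$ denotes absolute constants, and $p\ge2$. Operation counts refer to real arithmetic, with spectral decompositions and random sampling at polynomial cost.

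Identify $\mathbb R^{p\times p}$ with $\mathbb R^p\otimes\mathbb R^p$ and define
$$\mathcal A(u\otimes v):=n^{-1/2}\big(\langle u,A_iv\rangle\big)_{i\le n},\qquad J(x)w:=\mathcal A(x\otimes w).$$
Let $\bar b$ and $\bar\varepsilon$ be the projections of $b/\sqrt n$ and $\varepsilon/\sqrt n$ onto the range of $\mathcal A$, and put
$$\nu:=\|\bar\varepsilon\|,\qquad\varphi(x):=\mathcal A(x\otimes x)-\bar b.$$
Then $f=\frac14\|\varphi\|^2$ up to an additive constant, which vanishes in the noiseless case.

We use the following bound [17, Theorem 1.5]. If $G_i$ are $d_1\times d_2$ matrices with $\|\sum G_iG_i^T\|\le\sigma^2$ and $\|\sum G_i^TG_i\|\le\sigma^2$, and $g_i$ are independent standard Gaussians, then
$$\mathbb P\Big(\Big\|\sum_i g_iG_i\Big\|\ge h\Big)\le(d_1+d_2)e^{-h^2/(2\sigma^2)}.\tag{2.1}$$

### 2.1 A local assumption and its implications

**Assumption 2.1.** There are known constants $0<\lambda\le\eta\le\Lambda$ and an integer $k\ge0$ such that

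i) $\|J(x^*)w\|^2\ge\lambda\|x^*\|^2\|w\|^2$ for all $w$;

ii) $\|\mathcal A(u\otimes v)\|^2\le\eta\|u\|^2\|v\|^2$ for all $u,v$;

iii) at most $k$ singular values of $\mathcal A$ exceed $\sqrt\Lambda$.

Conditions ii) and iii) only define constants. Condition i) is the lower bound of (1.2) at the single point $u=x^*$. We set
$$\kappa:=\Lambda/\lambda,\qquad q:=k+2,\qquad r_*:=\tfrac1{16}\sqrt{\lambda/\eta},\qquad L:=\lceil\log_2(p/r_*)\rceil.$$
We assume $\eta/\lambda\le p^2$, since exhaustive search is faster than our bounds otherwise. Thus $5\le L=O(\log p)$. The next lemma bounds $\Lambda$ in three situations.

**Lemma 2.1.** Suppose Assumption 2.1 ii) holds. Then Assumption 2.1 iii) holds

i) with $k=1$ and $\Lambda=\max\{\eta,\Lambda_0\}$, where $\Lambda_0$ is the largest eigenvalue of the sample covariance of $A_1,\dots,A_n$;

ii) with $k=0$ and $\Lambda=\eta p^2/n$, if the $A_i$ are mutually orthogonal and have equal Frobenius norms;

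iii) with any $k<p^2$ and $\Lambda=\eta p/\sqrt{k+1}$, if all $A_i\succeq0$.

*Proof.* Let $s_1\ge s_2\ge\cdots$ be the singular values of $\mathcal A$.

i) The operator $\mathcal A^T\mathcal A$ is the sample covariance plus a term of rank at most one.

ii) The $n$ nonzero singular values coincide, and $\sum s_j^2=\sum_{i,l}\|\mathcal A(e_i\otimes e_l)\|^2\le\eta p^2$.

iii) Diagonalizing $X\succeq0$ gives $\|\mathcal A(X)\|\le\sqrt\eta\operatorname{tr}X$. Hence
$$(k+1)s_{k+1}^4\le\sum_js_j^4=\frac1n\sum_l\|\mathcal A(A_l)\|^2\le\frac\eta n\sum_l(\operatorname{tr}A_l)^2=\eta\|\mathcal A(I)\|^2\le\eta^2p^2.\qquad\blacksquare$$

**Remark 2.1.** Suppose a subspace $\mathcal W$ of symmetric matrices contains $zz^T$, where $\|z\|=1$. Suppose also that $(zw^T+wz^T)/2$ has distance at least $\gamma\|w\|$ from $\mathcal W$ for every $w\perp z$. Measuring $I$ and an orthonormal basis of $\mathcal W^\perp$ gives Assumption 2.1 with $k=1$ and $\kappa=2/\gamma^2$. So our results cover the transversal case of the problem in [2].

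### 2.2 Properties of $f$

Let $\mathcal N_*$ be the closed ball of radius $4r_*\|x^*\|$ around $x^*$.

**Lemma 2.2.** Suppose Assumption 2.1 holds and
$$\nu\le\tfrac12r_*\sqrt\lambda\,\|x^*\|^2.\tag{2.2}$$
Then $\sigma_{\min}(J(x))\ge\frac34\sqrt\lambda\|x^*\|$ on $\mathcal N_*$. Every minimizer $\bar x$ of $f$ on $\mathcal N_*$ satisfies $\|\varphi(\bar x)\|\le\nu$, $J(\bar x)^T\varphi(\bar x)=0$ and
$$\|\bar x-x^*\|\le\min\Big\{r_*\|x^*\|,\ \frac2{\lambda\|x^*\|}\Big\|\frac1n\sum_i\varepsilon_iA_i\Big\|\Big\}.\tag{2.3}$$
If (1.2) also holds, every global minimizer of $f$ lies in $\pm\mathcal N_*$.

*Proof.* By scaling, let $\|x^*\|=1$. The first claim follows from $\|J(x)-J(x^*)\|\le4r_*\sqrt\eta=\sqrt\lambda/4$.

Put $e=\bar x-x^*$ and $a=J(\bar x+x^*)e$, so that $\varphi(\bar x)=a-\bar\varepsilon$. Since $(\bar x+x^*)/2\in\mathcal N_*$, we have $\|a\|\ge\frac32\sqrt\lambda\|e\|$. Minimality gives $\|a-\bar\varepsilon\|\le\nu$. Hence $\|a\|\le2\nu$ and $\|e\|\le r_*$, so $\bar x$ is interior and stationary. Minimality also gives
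$$\tfrac94\lambda\|e\|^2\le\|a\|^2\le2\langle a,\bar\varepsilon\rangle\le2\Big\|\frac1n\sum_i\varepsilon_iA_i\Big\|\,\|e\|\,\|\bar x+x^*\|.$$
As $\|\bar x+x^*\|\le9/4$, this proves (2.3).

Finally, let $\hat x$ be a global minimizer, signed so that $\|\hat x+x^*\|\ge1$. Under (1.2),
$$\sqrt\lambda\|\hat x-x^*\|\le\|\varphi(\hat x)-\varphi(x^*)\|\le2\nu,$$
so $\hat x\in\mathcal N_*$. $\blacksquare$

## 3 Non-asymptotic Analysis of the Lifted System

In this section Assumption 2.1 is in force, and $z:=x^*/\|x^*\|$. We first make the equations homogeneous and bounded. Let $P$ project $\mathbb R^n$ onto the orthogonal complement of $\bar b$ and of the left singular vectors of $\mathcal A$ whose singular values exceed $\sqrt\Lambda$. Define
$$B:=\Lambda^{-1/2}P\mathcal A.$$

**Lemma 3.1.** We have $\|B\|\le1$ and $\|B(z\otimes z)\|\le\nu/(\sqrt\Lambda\|x^*\|^2)$. There are an orthogonal decomposition $z^\perp=S\oplus U$ with $\dim S\le q-1$ and a linear map $Y$ with $\|Y\|\le\sqrt\kappa$ such that
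$$YB(z\otimes w)=P_Uw\qquad\text{for all }w\perp z.\tag{3.1}$$

*Proof.* The first two claims follow from the definition of $P$. The vectors $w\perp z$ for which $P$ fixes $\mathcal A(z\otimes w)$ form a subspace of codimension at most $k+1$ in $z^\perp$. On this subspace, $\|B(z\otimes w)\|^2\ge\|w\|^2/\kappa$. So the map $w\mapsto B(z\otimes w)$ on $z^\perp$ has at most $k+1$ singular values below $\kappa^{-1/2}$, counting zeros. Let $S$ be spanned by the corresponding right singular vectors, and let $Y$ be $P_U$ times the pseudoinverse of the map. $\blacksquare$

Let $\mathcal S^M\subset(\mathbb R^p)^{\otimes M}$ be the space of symmetric tensors, and abbreviate $z^{\otimes M}$ to $z^M$. Let $T_u:\mathcal S^M\to\mathcal S^{M-1}$ contract one factor with $u$. Its adjoint sends $\zeta$ to the symmetrization of $u\otimes\zeta$.

Given a subspace $V\subset\mathbb R^p$, *level $j$ relative to $V$* is the span of the symmetrized products with $j$ factors in $V^\perp$ and the others in $V$. The levels decompose $\mathcal S^M$ orthogonally. We often use the following consequence of symmetry. If a symmetric tensor has a fixed number of factors in each of several orthogonal subspaces, then all arrangements of these factors carry the same squared norm.

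In this section, levels are relative to $\mathbb Rz$. We write $P_j$ for the projection onto level $j$, and $\psi_j:=P_j\psi$, $Z:=zz^T$, $Z^\perp:=I-Z$.

The lifted equations are $\widehat B\psi=0$, where $\widehat B$ applies $B$ to the first two factors of $\psi\in\mathcal S^M$. The operator
$$H:=\widehat B^T\widehat B\quad\text{on }\mathcal S^M$$
is computable from the data. For a self-adjoint operator $F$ on $\mathcal S^M$ and an orthonormal basis $(w_i)$ of $z^\perp$, define
$$\delta(F):=\sum_i\|FT_{w_i}^Tz^{M-1}\|^2=\frac1M\|P_1F\|_F^2.\tag{3.2}$$
The equality holds because the tensors $\sqrt M\,T_{w_i}^Tz^{M-1}$ form an orthonormal basis of level one.

Thus $\delta(F)$ is the total weight that $F$ leaves on the incorrect ways of appending a factor to $z^{M-1}$. For $F=I$ it equals $(p-1)/M$. The next theorem shows that the equations replace $p$ by $\log p$.

**Theorem 3.1.** Let $\nu=0$, and let $F$ be the orthogonal projection onto $\ker H$. Then

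i) $\delta(F)\le18(q+L)/M$ if $M\ge32\kappa(q+L)$;

ii) $\sqrt{\delta(F)}\le\sqrt{q/M}+\sqrt{\kappa p}/M$ for every $M\ge2$.

*Proof.* For $\psi\in\ker H$, let $m_j\psi\in(z^\perp)^{\otimes j}$ be obtained by applying $Z^\perp$ to $j$ factors and contracting the others with $z$. This tensor is symmetric, and
$$\|m_j\psi\|^2=\binom Mj^{-1}\|\psi_j\|^2.\tag{3.3}$$
In particular, $\delta(F)=\|m_1\|_F^2$.

Let $1\le j<M$. In the equation $\widehat B\psi=0$, insert $I=Z+Z^\perp$ in each of the first two factors. Then apply $Z^\perp$ to $j-1$ further factors and contract the rest with $z$. Since $B(z\otimes z)=0$, we obtain
$$2\big(B(z\otimes\cdot)\otimes I\big)m_j+(B\otimes I)m_{j+1}=0.$$
By (3.1),
$$(P_U\otimes I)m_j=-\tfrac12(YB\otimes I)m_{j+1}.\tag{3.4}$$
By symmetry, (3.4) can be used at any one of the $j$ factors.

Restrict all the maps $m_j$ to the row space of $m_1$, which has dimension at most $p$, and put
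$$a(s,j):=\big\|(P_S^{\otimes s}\otimes I^{\otimes(j-s)})m_j\big\|_F.$$
Then $a(0,1)^2=\delta(F)$. For $s<j$, split factor $s+1$ as $P_S+P_U$ and use (3.4). This gives
$$a(s,j)\le a(s+1,j)+\tfrac12\sqrt\kappa\,a(s,j+1).\tag{3.5}$$
A squared Frobenius norm is at most the rank times the squared spectral norm. The rank of each map is at most $p$, and for $s=j$ it is at most the dimension of the $j$th symmetric power of $S$. So (3.3) yields
$$a(s,j)^2\le p\binom Mj^{-1},\qquad a(j,j)^2\le\binom{q+j-1}j\binom Mj^{-1}.\tag{3.6}$$
One application of (3.5) at $(0,1)$ now proves ii).

For i), put $\omega=2(q+L)/M$, so that $4\kappa\omega\le1/4$. By (3.6), $a(j,j)^2\le\omega^j$ for $j\le L$, and $a(s,L+1)^2\le p\,\omega^{L+1}$.

Iterate (3.5) from $(0,1)$, stopping as soon as $s=j$ or $j=L+1$. At most $4^{j-1}$ paths stop at $(j,j)$, each with coefficient $(\sqrt\kappa/2)^{j-1}$. Paths that stop at $j=L+1$ have fewer than $2L$ steps, so there are at most $4^L$ of them, each with coefficient $(\sqrt\kappa/2)^L$. Therefore
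$$a(0,1)\le\sqrt\omega\Big(\sum_{j=1}^L(4\kappa\omega)^{(j-1)/2}+\sqrt p\,(4\kappa\omega)^{L/2}\Big)\le\sqrt\omega\,(2+\sqrt p\,2^{-L})\le3\sqrt\omega.\qquad\blacksquare$$

With noise, $z^M$ need not lie in $\ker H$. We then replace the projection by a heat kernel.

**Theorem 3.2.** Let $M\ge20\kappa qL^2$ and
$$\nu^2\le\frac{\lambda\|x^*\|^4}{100\,qML}.\tag{3.7}$$
Then $F=\exp(-\kappa MLH)$ satisfies $\|Fz^M-z^M\|\le1/10$ and $\delta(F)\le7q/M$.

*Proof.* Put $\mu=1/(\kappa M)$ and $\theta=1/q$. By Lemma 3.1 and (3.7),
$$\langle z^M,Hz^M\rangle=\|B(z\otimes z)\|^2\le\mu/(100qL).$$
The first claim follows from $(1-e^{-s})^2\le s$ for $s\ge0$.

For the second claim, let $\Omega=\sum_j\theta^jP_j$. The component of $\widehat B\psi$ at level $j$ in its last $M-2$ factors is $\alpha_j+\beta_{j+1}+\gamma_{j+2}$, where
$$\alpha_j=B(Z\otimes Z)\psi_j,\qquad\beta_j=2B(Z\otimes Z^\perp)\psi_j,\qquad\gamma_j=B(Z^\perp\otimes Z^\perp)\psi_j.$$
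Here the operators act on the first two factors. Young's inequality gives, for any vectors $\alpha,\beta,\gamma$,
$$\langle\alpha+\theta\beta+\theta^2\gamma,\ \alpha+\beta+\gamma\rangle\ge\tfrac\theta2\|\beta\|^2-\tfrac5\theta\|\alpha\|^2-5\theta\|\gamma\|^2.$$
Summing over the levels, we get
$$\langle\Omega\psi,H\psi\rangle\ge\sum_j\theta^j\Big(\tfrac12\|\beta_j\|^2-5q\|\alpha_j\|^2-5q\|\gamma_j\|^2\Big).\tag{3.8}$$
The negative terms satisfy
$$5q\|\alpha_j\|^2\le\tfrac\mu4\|\psi_j\|^2,\qquad5q\|\gamma_j\|^2\le5q(j/M)^2\|\psi_j\|^2\le\tfrac\mu4(j/L)^2\|\psi_j\|^2.$$

Let $E$ project onto the tensors with no factor in $U$. On tensors of level $j$ with $h$ factors in $U$, the projection $Z\otimes P_U$ retains the fraction $(M-j)h/(M(M-1))$ of the squared norm. For $j\le L\le M/2$, (3.1) therefore gives
$$\tfrac12\|\beta_j\|^2\ge\tfrac2\kappa\|(Z\otimes P_U)\psi_j\|^2\ge\mu\big(\|\psi_j\|^2-\|E\psi_j\|^2\big).$$
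So the bracket in (3.8) is at least $\frac\mu2\|\psi_j\|^2-\mu\|E\psi_j\|^2$ for $j\le L$. For $j>L$ it is at least $\frac\mu2\|\psi_j\|^2-\mu(j/L)^2\|\psi_j\|^2$, and $\theta^j(j/L)^2\le2^{-L}$. Hence
$$\langle\Omega\psi,H\psi\rangle\ge\mu\Big(\tfrac12\langle\Omega\psi,\psi\rangle-\langle\Omega E\psi,\psi\rangle-2^{-L}\|\psi\|^2\Big).\tag{3.9}$$
Counting monomials in $S$ gives $\operatorname{tr}(\Omega E)\le(1-\theta)^{-(q-1)}\le e$.

Let $(\psi^i)$ be an orthonormal basis of the row space of $P_1F$. It has at most $p$ elements. Put
$$\psi^i(t)=e^{-tH}\psi^i,\qquad u(t)=\sum_i\langle\Omega\psi^i(t),\psi^i(t)\rangle.$$
Since $\sum_i\psi^i(t)\psi^i(t)^T\preceq I$, inequality (3.9) yields
$$u'(t)\le\mu\big(-u(t)+2e+2p\,2^{-L}\big)\le\mu\big(6-u(t)\big).$$
Thus $\theta\|P_1F\|_F^2\le u(L/\mu)\le6+pe^{-L}\le7$, and (3.2) completes the proof. $\blacksquare$

## 4 Lifted Gauss–Newton Method

We call a self-adjoint operator $F$ on $\mathcal S^M$ a *filter* at $z$ if
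$$M\ge L/r_*^2,\qquad\|F\|\le1,\qquad\|Fz^M-z^M\|\le1/10,\qquad\delta(F)\le r_*^2.\tag{4.1}$$
This section turns any filter into an algorithm.

### 4.1 Algorithmic framework

Phase I builds a subspace $V$ of dimension $O(\log(1/r_*))$ that nearly contains $x^*$, and guesses a point in it. Phase II refines that point.

**Algorithm 1: Lifted Gauss–Newton method (LGNM).**

Given $F$, set $V=\{0\}$ and $r_t=(399/400)^{t/2}$. Let $t_*$ be the least $t$ with $r_t\le r_*$.

*(Phase I: random contractions).* For $t=0,\dots,t_*-1$:

1. Let $Q=P_{V^\perp}$ and $j=\lceil6r_t^2M\rceil$. Let $\Pi$ project $\mathcal S^{M-1}$ onto the levels below $j$ relative to $V$.
2. Form
$$G(u)=\Pi T_{Qu}F,\qquad\Sigma=\sum_{i=1}^pG(e_i)G(e_i)^T,\qquad\widetilde G(u)=(I+\Sigma/r_t^2)^{-1/2}G(u).$$
3. Draw $g\sim N(0,I_p)$, and compute leading left and right unit singular vectors $\xi,\xi'$ of $\widetilde G(g)$.
4. Define $d\in\mathbb R^p$ by $d_i=\langle\xi,\widetilde G(e_i)\xi'\rangle$, and replace $V$ by $V+\mathbb Rd$.

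Draw $x^0$ uniformly from the ball in $V$ with centre $0$ and radius $2(\|\bar b\|/\sqrt\lambda)^{1/2}$.

*(Phase II: Gauss–Newton).* For $\ell=0,1,\dots$, set
$$x^{\ell+1}=x^\ell-\tfrac12J(x^\ell)^\dagger\varphi(x^\ell).$$

Phase I takes $p^{O(M)}\operatorname{poly}(n)$ operations, including the construction of either operator $F$ from Section 3.

### 4.2 Convergence analysis

#### 4.2.1 Convergence analysis for Phase I

The next lemma shows that one step brings $V$ closer to $z$ with a probability that is not too small.

**Lemma 4.1.** Let $F$ be a filter at $z$. Suppose $\operatorname{dist}(z,V)\le r_t$ before step $t$. Then $\operatorname{dist}(z,V)\le r_{t+1}$ after that step, with conditional probability at least
$$\exp\big(-C(r_t^2M\log p+t\log M)\big).$$

*Proof.* Write $r=r_t$ and $y=Qz$. We may assume $\|y\|\ge r/2$, since otherwise the conclusion already holds. Put $\hat y=y/\|y\|$. Note that $r^2M\ge L$, so $j\le7r^2M$.

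*Size of a random contraction.* The operator $\sum_iT_{Qe_i}^TT_{Qe_i}$ equals $l/M$ on level $l$ relative to $V$, and each $T_{Qe_i}$ lowers the level by one. Hence
$$\sum_i\widetilde G(e_i)^T\widetilde G(e_i)\preceq\frac jMI\preceq7r^2I,\qquad\sum_i\widetilde G(e_i)\widetilde G(e_i)^T=\Sigma(I+\Sigma/r^2)^{-1}\preceq r^2I.\tag{4.2}$$
Since $\dim V\le t$, counting monomials gives $\operatorname{rank}\Pi\le M^tp^j$. The joint row space of the $\widetilde G(e_i)$ has dimension at most $p\operatorname{rank}\Pi$. By (2.1), the symmetric set
$$\mathcal C=\{u:\|\widetilde G(u)\|\le h\},\qquad h^2:=14r^2\log(4M^tp^{j+1}),$$
has Gaussian measure at least $1/2$.

*Size in the direction of the signal.* Let $\zeta=\Pi z^{M-1}$. The squared norms of the levels of $z^{M-1}$ form a binomial distribution with mean at most $j/6$. Chernoff's bound gives
$$\|\zeta-z^{M-1}\|\le2^{-j/2}\le2^{-3L}\le r/(10p).$$
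Split each $Qe_i$ into its components along $z$ and $z^\perp$. By (3.2),
$$\langle\zeta,\Sigma\zeta\rangle^{1/2}=\Big(\sum_i\|FT_{Qe_i}^T\zeta\|^2\Big)^{1/2}\le\|y\|+\sqrt{\delta(F)}+\sqrt p\,\|\zeta-z^{M-1}\|\le2.1\,r.$$
Consequently $\|(I+\Sigma/r^2)^{1/2}\zeta\|\le\sqrt6$.

Moreover, $\langle T_{\hat y}^Tz^{M-1},z^M\rangle=\|y\|$ and $\|T_{\hat y}^Tz^{M-1}\|^2\le\|y\|^2+1/M\le2r^2$. By (4.1),
$$\langle\zeta,G(\hat y)z^M\rangle=\langle T_{\hat y}^T\zeta,Fz^M\rangle\ge\frac r2-\frac{\sqrt2\,r}{10}-\frac r{10}\ge\frac r4.$$
Testing $\widetilde G(\hat y)$ against $(I+\Sigma/r^2)^{1/2}\zeta$ and $z^M$ gives
$$\|\widetilde G(\hat y)\|\ge r/(4\sqrt6)\ge r/10.\tag{4.3}$$

*A favourable draw.* Put $\tau=40h/r$. Shifting the Gaussian density and using the symmetry of $\mathcal C$,
$$\mathbb P(g-\tau\hat y\in\mathcal C)=e^{-\tau^2/2}\,\mathbb E\big[\mathbf 1_{\mathcal C}(g)\cosh(\tau\langle g,\hat y\rangle)\big]\ge\tfrac12e^{-\tau^2/2}.$$
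This is at least the probability claimed. On this event, (4.3) gives
$$\langle g,d\rangle=\|\widetilde G(g)\|\ge\tau r/10-h,\qquad\langle g-\tau\hat y,d\rangle\le h.$$
Hence $\langle\hat y,d\rangle\ge r/20$. Also $d\perp V$, and $\|d\|\le r$ by (4.2). Adding $d$ to $V$ therefore removes at least $\|y\|^2/400$ from the squared distance of $z$ to $V$. $\blacksquare$

**Lemma 4.2.** Suppose Assumption 2.1 and (2.2) hold, and $F$ is a filter at $z$. Then $\|x^0-x^*\|\le2r_*\|x^*\|$ with probability at least $p^{-CM}$.

*Proof.* We have $\sum_tr_t^2\le400$ and $t_*=O(\log(1/r_*))=O(\log M)$. By Lemma 4.1, the final subspace satisfies $\operatorname{dist}(z,V)\le r_*$ with probability at least $\exp(-C(M\log p+\log^3M))$.

Since $\sqrt\lambda\|x^*\|^2-\nu\le\|\bar b\|\le\sqrt\eta\|x^*\|^2+\nu$, the radius used for $x^0$ lies between $1.9\|x^*\|$ and $\|x^*\|/r_*$. So $x^0$ is within $r_*\|x^*\|$ of $P_Vx^*$ with conditional probability at least $r_*^{2t_*}\ge\exp(-C\log^2M)$. Multiplying the two probabilities proves the claim. $\blacksquare$

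#### 4.2.2 Convergence analysis for Phase II

The local analysis is classical, and we include it to fix the constants.

**Lemma 4.3.** Suppose Assumption 2.1 and (2.2) hold. Then $f$ has a unique minimizer $\bar x$ on $\mathcal N_*$. If $\|x^0-x^*\|\le2r_*\|x^*\|$, then
$$\|x^\ell-\bar x\|\le4^{-\ell}\|x^0-\bar x\|.$$
If moreover $\nu=0$, then $\bar x=x^*$ and $\|x^\ell-x^*\|\le8^{-2^\ell}\sqrt{\lambda/\eta}\,\|x^*\|$.

*Proof.* Let $\|x^*\|=1$ and fix a minimizer $\bar x$. Suppose $e=x-\bar x$ has norm at most $3r_*$. Then $x\in\mathcal N_*$ and
$$\varphi(x)=\varphi(\bar x)+2J(x)e-\mathcal A(e\otimes e).$$
Since $J(\bar x)^T\varphi(\bar x)=0$, one step from $x$ produces the error
$$e^+=\tfrac12J(x)^\dagger\mathcal A(e\otimes e)-\tfrac12\big(J(x)^TJ(x)\big)^{-1}J(e)^T\varphi(\bar x).$$
By Lemma 2.2,
$$\|e^+\|\le\sqrt{\eta/\lambda}\,\big(\|e\|+\nu/\sqrt\lambda\big)\|e\|\le\|e\|/4.$$
Both rates follow by induction. Any other minimizer would be a fixed point within $2r_*$ of $\bar x$, which the contraction excludes. $\blacksquare$

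## 5 Oracle Convergence Analysis for LGNM

### 5.1 Analysis for noiseless model (QMR)

We can now state the main result.

**Theorem 5.1.** Suppose $\varepsilon=0$ and Assumption 2.1 holds. Let $M=\lceil5000\,\kappa(q+L)\rceil$, and let $F$ project onto $\ker H$. Then one run of LGNM converges quadratically to $x^*$ with probability at least $1/N$, where
$$N=\exp\big(C\kappa(k+\log p)\log p\big).$$
Hence, for $0<\epsilon<1/4$ and with probability at least $0.99$, a total of $N^{O(1)}\operatorname{poly}(n)\log\log(1/\epsilon)$ operations yields

i) a list containing a point within $\epsilon\|x^*\|$ of $x^*$;

ii) a point $x$ with $f(x)\le\epsilon^2\lambda\|x^*\|^4/4$.

If (1.2) holds, this point satisfies $\min_\pm\|x\pm x^*\|\le\epsilon\|x^*\|$.

*Proof.* We have $Fz^M=z^M$ and $M\ge L/r_*^2$. Theorem 3.1 i) gives $\delta(F)\le18/(5000\kappa)\le r_*^2$. So $F$ is a filter, and Lemmas 4.2 and 4.3 prove the first claim.

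Make $\lceil5N\rceil$ independent runs, each with $O(\log\log(1/\epsilon))$ steps of Phase II. With probability at least $1-e^{-5}$, one of them ends within $\frac\epsilon3\sqrt{\lambda/\eta}\,\|x^*\|$ of $x^*$. Its residual $\|\varphi\|$ is then at most $\epsilon\sqrt\lambda\|x^*\|^2$. This proves i), and the endpoint with the smallest loss satisfies ii).

Under (1.2), $\|\varphi(x)\|\ge\sqrt\lambda\|x-x^*\|\|x+x^*\|$. One of the last two factors is at least $\|x^*\|$, which proves the last claim. $\blacksquare$

The method does not depend on which solution is called $x^*$. This gives a bound of Bézout type.

**Corollary 5.1.** Let $A_1,\dots,A_n$ satisfy Assumption 2.1 ii) and iii), and let $b\in\mathbb R^n$ be arbitrary. The system $\langle x,A_ix\rangle=b_i$, $i\le n$, has at most $N$ nonzero real solutions at which Assumption 2.1 i) holds. With probability at least $0.99$, $\lceil5N^2\rceil$ runs find all of them.

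*Proof.* One run converges to each such solution with probability at least $1/N$, and these events are disjoint. The second claim follows from a union bound. $\blacksquare$

Phase retrieval, fusion frames and positive operator-valued measures have $A_i\succeq0$. By Lemma 2.1 i), Theorem 5.1 is quasi-polynomial for them whenever $\eta/\lambda$ and $\Lambda_0/\lambda$ are bounded. Even without a bound on $\Lambda_0$, we obtain subexponential time.

**Corollary 5.2.** Suppose $\varepsilon=0$, all $A_i\succeq0$, and (1.2) holds. Then, for a suitable $M$, the conclusions of Theorem 5.1 hold with $N=\exp(C(\eta/\lambda)p^{4/5}\log p)$.

*Proof.* Lemma 2.1 iii) allows $k=\lfloor p^{4/5}\rfloor$ and $\kappa=(\eta/\lambda)p^{3/5}$. Take $M=\lceil C(\eta/\lambda)p^{4/5}\rceil$ with $C$ large. By Theorem 3.1 ii), the projection onto $\ker H$ is a filter. The rest of the proof is unchanged. $\blacksquare$

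### 5.2 Analysis for noisy model (QMR)

**Theorem 5.2.** Suppose Assumption 2.1 holds. Let $M=\lceil256\,\kappa qL^2\rceil$ and $F=\exp(-\kappa MLH)$, and suppose the noise satisfies (3.7). Then, with probability at least $0.99$, one of $\exp(O(\kappa q\log^3p))$ independent runs of LGNM converges linearly to a local minimizer $\bar x$ of $f$ with
$$\|\bar x-x^*\|\le\frac2{\lambda\|x^*\|}\Big\|\frac1n\sum_i\varepsilon_iA_i\Big\|.$$
If (1.2) holds, then $\pm\bar x$ are exactly the global minimizers of (1.1).

*Proof.* We have $M\ge L/r_*^2$ and $7q/M\le r_*^2$, so $F$ is a filter by Theorem 3.2. Condition (3.7) implies (2.2). Lemmas 4.2 and 4.3 give the convergence, and Lemma 2.2 gives the error bound. Under (1.2) the function $f$ is coercive and even, so the last claim follows from Lemmas 2.2 and 4.3. $\blacksquare$

**Remark 5.1.** For bounded $\kappa$ and $k$, condition (3.7) allows arbitrary noise with $\nu\le c\sqrt\lambda\|x^*\|^2/\log^{3/2}p$. Independent centred errors of variance $\sigma^2$ have $\mathbb E\nu^2\le\sigma^2\min\{1,p^2/n\}$. For sub-Gaussian errors under (1.2), the computed point $\bar x$ is the estimator for which [6, Theorem 3.1] gives the rate $O(\sqrt{p\log(1+2n)/n})$.

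## 6 Lower Bound Examples

We now show that the exponent in Theorem 5.1 cannot be improved. The examples use indicator functions of subgroups, described by an identity in the spirit of the linearity test of [3].

**Theorem 6.1.** Let $K,D\ge1$ be integers and $p=K4^D$.

i) There is a quadratic system on $\mathbb R^p$ with at least $2^{KD^2}$ solutions, each satisfying Assumption 2.1 with $(\kappa,k)=(12K,K)$. If $D=1$, they also satisfy it with $(\kappa,k)=(18K,0)$.

ii) Given a 3-CNF formula with $m$ variables and $m'$ clauses, where $m+2m'\le KD^2$, one can construct a rational quadratic system on $\mathbb R^p$ in time $\operatorname{poly}(p)$ with two properties. If the formula is satisfiable, the system has a solution with the constants in i). Any $x$ with $f(x)\le p^{-C}$ yields a satisfying assignment in time $\operatorname{poly}(p)$.

*Proof.* Let $\Gamma=\mathbb F_2^D\times\mathbb F_2^D$ and $x=(x_1,\dots,x_K)$ with $x_l\in\mathbb R^\Gamma$. For each $l$, impose
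$$x_l(\alpha)\big(x_l(\beta)-x_l(\alpha+\beta)\big)=0\qquad(\alpha,\beta\in\Gamma),\tag{6.1}$$
$$\|x_l\|^2=1,\tag{6.2}$$
$$x_l(0,t)^2=2^{-D}\mathbf 1_{\{t=0\}}\qquad(t\in\mathbb F_2^D).\tag{6.3}$$
By (6.1), $x_l$ is invariant under translation by each element of its support. So the support is a subgroup $\mathcal G$, on which $x_l$ is constant. By (6.2) and (6.3), $\mathcal G$ has $2^D$ elements and contains no $(0,t)$ with $t\ne0$. The solutions are therefore exactly
$$x_l=\pm2^{-D/2}\,\mathbf 1_{\{(s,\,a_ls)\,:\,s\in\mathbb F_2^D\}},\qquad a_l\in\mathbb F_2^{D\times D}.$$

The $(i,j)$ entry of $a_l$, read as $0$ or $1$, is the value of the quadratic form $2^D\sum_{t:\,t_i=1}x_l(e_j,t)^2$. For ii), assign one such entry to each variable and two slack entries $s_1,s_2$ to each clause. For a clause with literals $v_1,v_2,v_3$, add the quadratic equation
$$v_1+v_2+v_3-s_1-s_2=1.\tag{6.4}$$
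Suitable slack values exist exactly when the clause is satisfied.

*Upper constants.* We omit the common factor $n^{-1/2}$, which does not affect $\kappa$. Multiply (6.3) and (6.4) by a rational factor of size $1/\operatorname{poly}(p)$, so that their joint operator norm is at most one. The operator of (6.1) has norm at most two, because $\pi(\alpha,\beta)=(\alpha,\alpha+\beta)$ is a permutation. The operator of (6.2) has rank $K$ and norm $2^D$, and maps $u\otimes v$ to a vector of norm at most $\|u\|\|v\|$. So we may take $\eta=6$, with either $(\Lambda,k)=(6,K)$ or $(\Lambda,k)=(5+4^D,0)$.

*Lower constant.* Let $y$ be the normalized indicator of a subgroup $\mathcal G$. Let $E_1$ average over the cosets of $\mathcal G$, and let $E_2$ restrict to $\mathcal G$. These orthogonal projections satisfy $E_1E_2=yy^T$. So for $w\perp y$, the vectors $E_1w$ and $E_2w$ are orthogonal. Put $X=y\otimes w+w\otimes y$. Expanding gives
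$$\|X\|_F^2=2\|w\|^2,\qquad\langle X,X\circ\pi\rangle=\|E_1w\|^2+\|E_2w\|^2\le\|w\|^2.$$
Hence $\|(X-X\circ\pi)/2\|_F^2\ge\|w\|^2/2$. The direction $y$ itself is annihilated by (6.1) and controlled by (6.2). At every solution $x^*$, we conclude that $\|J(x^*)w\|^2\ge\|w\|^2/2$ for all $w\in\mathbb R^p$. As $\|x^*\|^2=K$, we may take $\lambda=1/(2K)$. This proves i) and the first property in ii).

*Rounding.* Suppose all unscaled residuals at $x$ are at most $\epsilon\le1$. By (6.1) with $\beta=0$, each entry of $x_l$ is within $\sqrt\epsilon$ of $0$ or of $x_l(0,0)$. By (6.3), $|x_l(0,0)|$ is within $\sqrt\epsilon$ of $2^{-D/2}$. Round the entries accordingly to $0$ or to $2^{-D/2}\operatorname{sign}x_l(0,0)$. The new residuals are integer multiples of $2^{-D}$ and have size at most $\operatorname{poly}(p)\sqrt\epsilon$. They therefore vanish if $f(x)\le p^{-C}$ with $C$ large, and the assignment can be read off. $\blacksquare$

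The randomized exponential time hypothesis, together with the sparsification lemma [9], says that no bounded-error algorithm solves 3-SAT in time $2^{o(m+m')}$.

**Corollary 6.1.** For $K\le D$, the systems above attain the bound of Corollary 5.1 up to the constant in the exponent. Under the randomized exponential time hypothesis, the task in Theorem 5.1 ii), with inverse polynomial $\epsilon$, cannot be solved in time

i) $p^{o(\log p)}$, even when $\kappa=12$ and $k=1$;

ii) $\exp(o(\kappa\log^2p))$, even when $k\le\kappa=\Theta(\log p)$;

iii) $2^{o(\kappa)}\operatorname{poly}(p)$, even when $k=0$.

*Proof.* If $K\le D$, then $\log p=\Theta(D)$ and $\kappa(k+\log p)\log p=\Theta(KD^2)$. This proves the first claim. For the others, apply Theorem 6.1 ii) with $KD^2=\Theta(m+m')$, taking $K=1$, $K=D$ and $D=1$ in turn. $\blacksquare$

## 7 Conclusion

The conditioning of the Gauss–Newton matrix at a solution controls the global cost of finding that solution. For bounded $\kappa$ and $k$ the cost is $p^{O(\log p)}$, and this is optimal under the randomized exponential time hypothesis.

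The result is a statement about complexity, and the constants in LGNM are far too large for practical use. It also concerns well-spread measurements: in the setting of Lemma 2.1 ii), with $\eta/\lambda$ bounded, the running time is subexponential for $n\ge p^{1+c}$ and gives no gain for $n=O(p)$. The hard examples do not satisfy (1.2) with a bounded ratio, so we leave open whether (1.2) together with bounded $\kappa$ and $k$ allows polynomial time.
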